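# A Short Proof of Local Attraction of Perturbed Newton Methods to Singular Solutions of Constrained Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Izmailov and Solodov showed that a singular solution of an equation with convex constraints attracts perturbed Newton iterates started near it in a conic neighborhood of a suitable direction. This direction is an interior feasible null direction of the Jacobian in which the mapping is 2-regular. The second derivative is assumed Lipschitzian with respect to the solution on the constraint set, and the perturbations obey certain order conditions. Their proof rests on the corresponding theorem for unconstrained equations. We give a short self-contained proof under the same assumptions. Once the $k$th error is multiplied by $2^k$, a step is analyzed by inverting a single matrix, and the induction reduces to one inequality. The proof also shows that the rescaled errors converge to a nonzero null vector of the Jacobian.

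**Keywords** Constrained equation · Singular solution · 2-Regularity · Perturbed Newton method · Lyapunov function

**Mathematics Subject Classification** 47J05 · 65H10 · 65K15

## 1 Introduction

This note concerns Newton-type methods near a singular, possibly nonisolated, solution of a constrained equation. Suppose that the equation mapping is sufficiently smooth, and 2-regular at the solution in a null direction of the Jacobian that points into the interior of the constraint set. Fischer, Izmailov and Solodov [1, Theorem 3.1] proved that suitably perturbed Newton iterates, started near the solution and close to this direction, remain feasible and converge to this very solution with asymptotic ratio $1/2$.

The proof in [1] combines a feasibility lemma with the theorem of Izmailov, Kurennoy and Solodov [2, Theorem 1] for unconstrained equations, and nearly all the work lies in the latter. There, the Newton equation is split into a regular and a degenerate part, and the two components of the new error are expanded separately. An induction then controls both the length of the error and its normalized direction.

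We give a direct proof, using only Taylor's formula and the continuity of matrix inversion. The main idea is to measure the $k$th error on the prescribed scale $2^{-k}$, instead of dividing it by its own norm. The unknown of the Newton equation then becomes the increment of the rescaled error, and the second derivative cancels from the right-hand side. One matrix inversion bounds this increment, with no elimination of variables. The resulting estimates are linear, so an explicit function of the scale and the rescaled error is nonincreasing along the iterates. This single inequality is the whole induction.

Section 2 describes the iteration, reviews earlier work, and lists the assumptions. Section 3 contains the theorem and its proof, followed by an example which settles the reading of one inclusion in the statement in [1]. Section 4 concludes.

## 2 Preliminaries

Let $\Phi:\mathbb R^p\to\mathbb R^p$, and let $P\subset\mathbb R^p$ be convex (closedness is not needed). Throughout, $\bar u$ is a fixed solution of

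$$\Phi(u)=0,\qquad u\in P. \tag{1}$$

### 2.1 The Perturbed Newton Scheme

Given mappings $\Omega:\mathbb R^p\to\mathbb R^{p\times p}$ and $\omega:\mathbb R^p\to\mathbb R^p$, the scheme of [1, 2] passes from $u^k$ to $u^{k+1}:=u^k+v^k$, where $v^k$ solves

$$\Phi(u^k)+\bigl(\Phi'(u^k)+\Omega(u^k)\bigr)v=\omega(u^k). \tag{2}$$

Zero perturbations give Newton's method. The choices of $\Omega$ and $\omega$ that represent the Gauss–Newton, Levenberg–Marquardt and LP-Newton methods are worked out in [1, 2]; our subject is the scheme (2) itself.

For the unperturbed method, convergence with ratio $1/2$ from cones around null directions goes back to Reddien [3], Decker and Kelley [4], and Griewank [5]. Perturbations were introduced into this theory in [2], whose one-step lemma is also the basis of the recent analysis of Anderson acceleration in [6]. Mappings whose derivative is only strongly semismooth are treated by Oberlin and Wright [7] for Newton's method, and by Fischer, Izmailov and Jelitte [8] for perturbed methods.

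Several ingredients below have precedents. The estimates in Lemma 3.2 are a rescaled form of those in [2, Lemma 1], although we derive them from scratch. Dividing the degenerate equations by a small parameter is a standard device in the theory of 2-regularity; see [9]. Expansions of the error of the unperturbed method underlie the extrapolation techniques surveyed by Griewank [10]. Adding a bound on future drift to a Lyapunov function is also a familiar technique. What we contribute is the short route to the theorem obtained by working with rescaled errors throughout.

### 2.2 Notation and Assumptions

Norms are Euclidean. We write $u=u_1+u_2$ with $u_1\in(\ker\Phi'(\bar u))^\perp$ and $u_2\in\ker\Phi'(\bar u)$, and likewise for other vectors. Let $\Pi$ be a linear projector with $\ker\Pi=\operatorname{im}\Phi'(\bar u)$, and let

$$R_P(\bar u):=\{v:\ \bar u+tv\in P\text{ for some }t>0\}$$

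be the radial cone to $P$ at $\bar u$. The following are the assumptions of [1, Theorem 3.1].

**(A1)** $\Phi$ is twice differentiable near $\bar u$, and $\Phi''(u)-\Phi''(\bar u)=O(\|u-\bar u\|)$ as $u\in P$ tends to $\bar u$.

**(A2)** The unit vector $\bar v$ belongs to $\ker\Phi'(\bar u)\cap\operatorname{int}R_P(\bar u)$, and $\Phi$ is *2-regular* at $\bar u$ in the direction $\bar v$, that is, the matrix $\Phi'(\bar u)+\Pi\Phi''(\bar u)[\bar v]$ is nonsingular.

**(A3)** As $u\in P$ tends to $\bar u$,

$$\begin{aligned}
\Omega(u)&=O(\|u-\bar u\|), & \Pi\Omega(u)&=O(\|u_1-\bar u_1\|)+O(\|u-\bar u\|^2),\\
\omega(u)&=O(\|u-\bar u\|^2), & \Pi\omega(u)&=O(\|u-\bar u\|\,\|u_1-\bar u_1\|)+O(\|u-\bar u\|^3).
\end{aligned}$$

## 3 Attraction to a Singular Solution

For $\varepsilon>0$ and $\delta>0$, put

$$K_{\varepsilon,\delta}(\bar u,\bar v):=\left\{u\in\mathbb R^p:\ 0<\|u-\bar u\|\le\varepsilon,\ \left\|\frac{u-\bar u}{\|u-\bar u\|}-\bar v\right\|\le\delta\right\}.$$

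By translation, we take $\bar u=0$ in the two lemmas and in all proofs, and we set $A:=\Phi'(0)$, $H:=\Phi''(0)$. Points will be written as $u=tw$, where $t>0$ is small and $w$ is close to $\bar v$. It is essential that $w$ is not required to have unit length.

The first lemma, a variant of [1, Lemma 3.1], says that such points are feasible.

**Lemma 3.1** *If $\bar v\in\operatorname{int}R_P(0)$, then $tw\in P$ for all $(t,w)$ close enough to $(0,\bar v)$ with $t\ge0$.*

*Proof* Take a cube $Q\subset R_P(0)$ containing $\bar v$ in its interior. Since $P$ is convex and $0\in P$, each of the finitely many vertices $q$ of $Q$ satisfies $tq\in P$ for all small $t\ge0$. By convexity again, $tQ\subset P$ for all small $t\ge0$. □

The second lemma shows that if $t$ is halved at each step, then $w$ hardly moves.

**Lemma 3.2** *Under (A1)–(A3), there exist $\eta>0$ and $C\ge1$ with the following property. If*

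$$0<t\le\eta,\qquad\|w-\bar v\|\le\eta, \tag{3}$$

*then $u:=tw\in P$, equation (2) with $u^k=u$ has a unique solution $v$, and the vector $w^+$ defined by $u+v=\frac t2w^+$ satisfies*

$$\|w^+-w\|\le C(\|w_1\|+t),\qquad\|w_1^+\|\le Ct. \tag{4}$$

*Proof* All $O$-estimates below are uniform in $(t,w)$ satisfying (3) with $\eta$ small enough. By Lemma 3.1, the segment joining $0$ and $u$ lies in $P$. Hence (A1) and Taylor's formula along this segment give

$$\Phi'(u)=A+tH[w]+O(t^2),\qquad\Phi(u)=tAw+\tfrac12t^2H[w,w]+O(t^3). \tag{5}$$

With $\rho:=\|w_1\|+t$, assumption (A3) yields

$$\Omega(u)=O(t),\quad\Pi\Omega(u)=O(t\rho),\quad\omega(u)=O(t^2),\quad\Pi\omega(u)=O(t^2\rho). \tag{6}$$

Set $J:=\Phi'(u)+\Omega(u)$, so that $J=A+O(t)$. Take $h:=w^+-w$ as the unknown, that is, substitute $v=\frac t2(h-w)$. Then (2) becomes $Jh=Jw-\frac2t\Phi(u)+\frac2t\omega(u)$. When (5) is inserted on the right, the terms with $H$ cancel, leaving

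$$Jh=-Aw+r,\qquad r=\Omega(u)w+\tfrac2t\,\omega(u)+O(t^2). \tag{7}$$

By (6), $r=O(t)$ and $\Pi r=O(t\rho)$.

Multiply (7) by $I+t^{-1}\Pi$, and put $M:=(I+t^{-1}\Pi)J$. Since $\Pi A=0$ and $Aw=Aw_1$, we obtain

$$Mh=-Aw_1+r+t^{-1}\Pi r=O(\rho),$$

while (5) and (6) give

$$M=J+t^{-1}\Pi J=A+\Pi H[w]+O(\rho).$$

As $(t,w)\to(0,\bar v)$, we have $\rho\to0$ because $\bar v_1=0$. So $M$ tends to $A+\Pi H[\bar v]$, which is nonsingular by (A2). For small $\eta$, therefore, $M$ has a uniformly bounded inverse. Its factor $J$ is then nonsingular, so (7) has a unique solution, and this solution satisfies $h=O(\rho)$. This is the first estimate in (4).

Finally, by (7),

$$Aw_1^+=Aw+Ah=r-(J-A)h=O(t).$$

The second estimate follows, since $A$ is injective on $(\ker A)^\perp$. □

We now prove the theorem. Assertions (a)–(c) are those of [1, Theorem 3.1] (see Remark 3.1), and (d) is a by-product of the proof.

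**Theorem 3.1** *Let $P$ be convex, let $\bar u$ solve (1), and assume (A1)–(A3). Then for all $\hat\varepsilon>0$ and $\hat\delta>0$ there exist $\varepsilon>0$ and $\delta>0$ such that each $u^0\in K_{\varepsilon,\delta}(\bar u,\bar v)$ is the starting point of exactly one sequence $\{u^k\}$ whose steps $u^{k+1}-u^k$ solve (2). This sequence has the following properties.*

*(a) $u^k\in P\cap K_{\hat\varepsilon,\hat\delta}(\bar u,\bar v)$ and $u_2^k\ne\bar u_2$ for all $k$.*

*(b) $\|u^k-\bar u\|$ decreases monotonically to zero.*

*(c) As $k\to\infty$,*

$$\frac{\|u_1^{k+1}-\bar u_1\|}{\|u_2^{k+1}-\bar u_2\|}=O(\|u^k-\bar u\|),\qquad\frac{\|u_2^{k+1}-\bar u_2\|}{\|u_2^k-\bar u_2\|}\to\frac12.$$

*(d) $u^k=\bar u+2^{-k}d+O(4^{-k})$ for some nonzero $d\in\ker\Phi'(\bar u)$ depending on $u^0$.*

*Proof* Take $C$ and $\eta$ from Lemma 3.2, and decrease $\eta$ so that $\eta\le\min\{1/4,\hat\varepsilon/2,\hat\delta/2\}$. Since $\bar v_2=\bar v$ is a unit vector, (3) implies

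$$\tfrac34\le\|w_2\|\le\|w\|\le\tfrac54,\qquad tw\in P\cap K_{\hat\varepsilon,\hat\delta}(0,\bar v). \tag{8}$$

For the inclusion we used $\|tw\|\le2\eta$ and $\bigl\|w/\|w\|-\bar v\bigr\|\le\bigl|1-\|w\|\bigr|+\|w-\bar v\|\le2\eta$.

For $t>0$, define

$$V(t,w):=\|w-\bar v\|+C\|w_1\|+2C(C+1)t.$$

If $V(t,w)\le\eta$, then (3) holds, and (4) gives

$$V(t/2,w^+)\le\|w-\bar v\|+C(\|w_1\|+t)+C^2t+C(C+1)t=V(t,w). \tag{9}$$

Choose $\varepsilon:=\delta:=\eta/\bigl((C+1)(2C+1)\bigr)$. For $u^0\in K_{\varepsilon,\delta}(0,\bar v)$, put $t_k:=2^{-k}\|u^0\|$ and $w^0:=u^0/t_0$. Then $\|w_1^0\|\le\|w^0-\bar v\|\le\delta$, and so

$$V(t_0,w^0)\le(C+1)\delta+2C(C+1)\varepsilon=\eta.$$

By Lemma 3.2, (9) and induction, all iterates exist, are unique, and have the form $u^k=t_kw^k$ with $V(t_k,w^k)\le\eta$. Thus (4) and (8) hold at every step.

Assertion (a) is contained in (8). So is (b), because

$$\frac{\|u^{k+1}\|}{\|u^k\|}=\frac{\|w^{k+1}\|}{2\|w^k\|}\le\frac56.$$

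By (4), $w_1^k=O(2^{-k})$, and hence $w^{k+1}-w^k=O(2^{-k})$. Therefore $w^k=w^*+O(2^{-k})$ for some $w^*\in\ker A$, and $w^*\ne0$ by (8). This is (d), with $d:=t_0w^*$.

Finally, (d) gives $\|u_1^k\|=O(4^{-k})$, $2^k\|u_2^k\|\to\|d\|$ and $2^k\|u^k\|\to\|d\|$. Since $d\neq0$, both relations in (c) follow. □

**Remark 3.1** In the text of [1, Theorem 3.1] available to us, the inclusion in (a) appears with $K_{\varepsilon,\delta}$ in place of $K_{\hat\varepsilon,\hat\delta}$. This is a misprint: the proof there, and the applications in [1, Sect. 4], concern $K_{\hat\varepsilon,\hat\delta}$. Example 3.1 shows that the version without hats is false. An invariant set of starting points does exist, however. For $\bar u=0$, inequality (9) shows that the iteration maps

$$D:=\{tw:\ t>0,\ V(t,w)\le\eta\}$$

into itself, and $K_{\varepsilon,\delta}(0,\bar v)\subset D\subset P\cap K_{\hat\varepsilon,\hat\delta}(0,\bar v)$.

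**Example 3.1** Let $P:=\mathbb R^2$, $\Phi(a,b):=(a^2,\,b^2+b^3)$, $\bar u:=0$, $\bar v:=(1,1)/\sqrt2$, $\Omega\equiv0$ and $\omega\equiv0$. Here $A=0$, $\Pi=I$ and $H[\bar v]=\sqrt2\,I$, so (A1)–(A3) hold. For $a,b>0$, the Newton step gives

$$a^+=\frac a2,\qquad b^+=\frac{1+2b}{2+3b}\,b>\frac b2,$$

and thus strictly increases $b/a$. If $K_{\varepsilon,\delta}(0,\bar v)$ lies in the open positive quadrant, then a point maximizing $b/a$ over this set leaves it in one step. Otherwise the set contains a point $(0,b)$ with $b>0$, from which the Newton sequence is not unique. So no choice of $\varepsilon$ and $\delta$ makes the version without hats valid.

**Remark 3.2** Second derivatives enter the proof only through (5). Suppose, instead of (A1), that $\Phi$ is continuously differentiable near $\bar u=0$ and that

$$\Phi'(u)=A+\mathcal H(u)+O(\|u\|^2)$$

as $u\in P$ tends to $0$, where $\mathcal H:\mathbb R^p\to\mathbb R^{p\times p}$ is continuous and positively homogeneous. Integration along the segment from $0$ to $u$ gives (5), with $\mathcal H(w)$ and $\mathcal H(w)w$ in place of $H[w]$ and $H[w,w]$. Hence Theorem 3.1 holds with the same proof, provided that 2-regularity in (A2) is understood as nonsingularity of $A+\Pi\mathcal H(\bar v)$. For results under smoothness assumptions of this kind, see [7, 8].

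## 4 Conclusions

Under assumptions (A1)–(A3), the attraction theorem of [1] follows from the two one-step estimates (4) and the inequality (9). The constraint set is involved only through Lemma 3.1, and taking $P=\mathbb R^p$ gives the unconstrained case. The argument also provides an explicit invariant domain and the leading term of the error. It uses the fact that the ratio $1/2$ is known in advance, and we have not examined whether it adapts to methods whose asymptotic ratio must be determined along the way.

## References

1. Fischer, A., Izmailov, A.F., Solodov, M.V.: Local attractors of Newton-type methods for constrained equations and complementarity problems with nonisolated solutions. *J. Optim. Theory Appl.* **180**, 140–169 (2019)
2. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. *Math. Program.* **167**, 355–379 (2018)
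3. Reddien, G.W.: On Newton's method for singular problems. *SIAM J. Numer. Anal.* **15**, 993–996 (1978)
4. Decker, D.W., Kelley, C.T.: Newton's method at singular points. I. *SIAM J. Numer. Anal.* **17**, 66–70 (1980)
5. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. *Numer. Math.* **35**, 95–111 (1980)
6. Dallas, M.: Anderson acceleration for perturbed Newton methods. arXiv:2508.12513 (2025)
7. Oberlin, C., Wright, S.J.: An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems. *Math. Program.* **117**, 355–386 (2009)
8. Fischer, A., Izmailov, A.F., Jelitte, M.: Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives. Preprint, Optimization Online (2023)
9. Arutyunov, A.V.: *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer Academic Publishers, Dordrecht (2000)
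10. Griewank, A.: On solving nonlinear equations with simple singularities or nearly singular solutions. *SIAM Rev.* **27**, 537–563 (1985)
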